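# On the rank-two approach to synchronization and community detection: the exact threshold, spurious optima and partial recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large semidefinite relaxations are often solved through a low-rank factorization, as proposed by Burer and Monteiro. Bandeira, Boumal and Voroninski gave the first guarantees for the rank-two factorization in $\mathbb Z_2$ Synchronization with signal-to-noise ratio $\lambda$. We show that their exact recovery conclusion holds with high probability if and only if $\lambda^2-2\log n+\log\log n\to\infty$. Inside the critical window we find all second-order critical points, and just below it we find many spurious local maxima. We also lower the condition for nontrivial correlation from $\lambda>8$ to $\lambda\ge4$. Finally, we prove that every second-order critical point has the optimal error exponent, both in synchronization and in sparse community detection.

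## 1 Introduction

Maximum likelihood estimation over a discrete set is usually intractable, and semidefinite programs (SDPs) are a standard substitute. Two basic examples are $\mathbb Z_2$ Synchronization and community detection in the Stochastic Block Model (SBM). In both, one estimates $n$ signs from noisy information about their pairwise products.

The SDP has about $n^2$ variables. Burer and Monteiro (2003) proposed to search only among low-rank matrices, which saves memory but gives up convexity. Bandeira, Boumal and Voroninski (2016), henceforth BBV, showed that rank two can suffice. Under moderate noise all second-order critical points correlate with the truth, and under small noise they all equal it. Later work, culminating in McRae (2025), extended the second statement to within a factor $1+\varepsilon$ of the information-theoretic limit.

This leaves three questions about the rank-two problem. Where exactly does exact recovery stop? Do spurious optima appear there, or does the optimum merely move away from the truth? How good are the second-order critical points under larger noise?

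We answer the first two questions for Gaussian noise. Spurious optima do appear, and in the critical window we count them exactly. For the third, we halve the signal-to-noise ratio known to guarantee nontrivial correlation, and we replace the known error bound of order $1/\lambda$ by one with the optimal exponent.

### Notation

For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $|\cdot|_1$ is the sum of the absolute values of the entries. For a vector, $\|\cdot\|$ is the Euclidean norm. The entrywise product is $\circ$, and a set used as a subscript denotes restriction. The standard normal distribution function is $\Phi$. Parameters may depend on $n$, and "with high probability" means with probability tending to one as $n\to\infty$.

## 2 The $\mathbb Z_2$ Synchronization problem

We wish to estimate $z\in\{\pm1\}^n$, up to a global sign, from
$$A=\frac\lambda n zz^T+\Delta. \tag{1}$$
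Here $\Delta$ is symmetric, has zero diagonal, and has independent $\mathcal N(0,1/n)$ entries above the diagonal. After rescaling, this is $zz^T$ observed with noise level $\sigma=\sqrt n/\lambda$.

The maximum likelihood estimator (MLE) maximizes $x^TAx$ over $\{\pm1\}^n$. Its relaxation maximizes $\langle A,X\rangle$ over $X\succeq0$ with unit diagonal. The relaxation returns $zz^T$ when $\lambda^2\ge(2+\varepsilon)\log n$ (Bandeira, 2018). For $\lambda\to\infty$, its error rate $e^{-(1+o(1))\lambda^2/2}$ is minimax optimal (Fei and Chen, 2019; see also Gao and Zhang, 2021).

### 2.1 The Burer–Monteiro approach

The rank-two problem is
$$\max_{Q\in\mathbb R^{n\times2}}\ \langle A,QQ^T\rangle\quad\text{subject to}\quad\|Q_i\|=1\ \text{ for every row }Q_i. \tag{2}$$
A *second-order critical point* (SOCP) has zero Riemannian gradient and negative semidefinite Riemannian Hessian. It is *spurious* if it is not a global maximum of (2). When counting, we identify points that have the same matrix $QQ^T$.

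We round $Q$ to $\operatorname{sign}(Qv)$, where $v$ is a top right singular vector of $Q$. The number of wrong labels, up to a global sign, is $\operatorname{err}(Q)$.

BBV proved three statements, each holding with high probability for all SOCPs:

- $\|Q^Tz\|/n$ is bounded away from zero if $\lambda>8$;
- $\|Q^Tz\|/n\ge1-(16+o(1))/\lambda$;
- $QQ^T=zz^T$ if $\lambda\ge Cn^{1/3}$.

Mei, Misiakiewicz, Montanari and Oliveira (2017) obtained $\|Q^Tz\|^2/n^2\ge1-\min(16/\lambda,\,1/k+4/\lambda)-o(1)$ at rank $k$. They also reach every $\lambda>1$ at sufficiently large rank, but at rank two their bound still needs $\lambda>8$.

Exact recovery at low rank was improved by Ling, Xu and Bandeira (2019), Ling (2023), McRae, Abdalla, Bandeira and Boumal (2024), and Rakoto Endor and Waldspurger (2024). The best result we know is that of McRae (2025): $\lambda^2\ge(2+\varepsilon)\log n$ suffices at every rank $k\ge2$. The recent condition-number criteria, including those of Ling (2026), presuppose a tight SDP, so they do not describe (2) once tightness fails.

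We begin with partial recovery.

**Theorem 1.** *There is a universal $\varepsilon>0$ such that, if $\lambda\ge4$, then with high probability every SOCP of (2) satisfies $\|Q^Tz\|\ge\varepsilon n$.*

*Proof.* This is Lemma 8. ∎

**Theorem 2.** *For any $\lambda>0$, with high probability every SOCP of (2) satisfies*
$$\max\{n-\|Q^Tz\|,\ \operatorname{err}(Q)\}\le n\,e^{-\lambda^2/2+83\lambda}.$$

*Proof.* The claim is trivial for $\lambda\le166$. Otherwise, consider the *margins*
$$r_i=z_i(Az)_i\sim\mathcal N(\lambda,1-1/n).$$
The number $N$ of margins at most $81$ has mean at most $ne^{-\lambda^2/2+81\lambda}$. Hence $N\le ne^{-\lambda^2/2+82\lambda}$ with high probability. To see this, use Markov's inequality along subsequences with $\lambda\to\infty$, and Lemma 15 with Chebyshev's inequality along those with $\lambda$ bounded. Now apply Lemma 9 with $\gamma=3$ and $R=0$. ∎

Fei and Chen prove this rate for feasible points whose cost is at least that of $zz^T$. Theorem 2 needs no assumption on the cost.

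For exact recovery, the relevant parameter is $\mu_n=n\Phi(-\lambda)$. If $\lambda^2=2\log n-\log\log n+c$, then $\mu_n\to e^{-c/2}/(2\sqrt\pi)$. Put $t_i=\lambda r_i$.

**Theorem 3.** *With high probability all SOCPs of (2) satisfy $QQ^T=zz^T$ if and only if*
$$\lambda^2-2\log n+\log\log n\to\infty .$$
*More precisely, suppose $\mu_n\to\mu\in[0,\infty)$, and let $\nu=(e-e^{-1})\mu$.*

*(a) The probability that all SOCPs satisfy $QQ^T=zz^T$ tends to $e^{-e\mu}$.*

*(b) The number $M=\#\{i:|t_i|<1\}$ converges in law to Poisson$(\nu)$. With high probability there are exactly $2^{\max(M-1,0)}$ SOCPs, all are local maxima, and only one is global. In particular, the probability that none is spurious tends to $(1+\nu)e^{-\nu}$.*

*(c) The probability that all SOCPs round to $\pm z$ tends to $e^{-\mu}$. For uniformly random $z$, no estimator has a larger limiting success probability.*

*Proof.* Along subsequences with $\lambda^2>3\log n$, all margins exceed $81$ with high probability. Lemma 9 then gives every claim, with $\mu=0$. So assume $\lambda^2\le3\log n$.

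Lemma 16 gives the limiting law of the $t_i$. It shows that the hypotheses of Lemma 13 hold with a limiting probability that tends to one as $\tau\to0$. Lemma 13 gives the count in (b). It also identifies the event in (a) with $\{\min_it_i>1\}$ and the event in (c) with $\{\min_it_i>0\}$.

The optimal value of (2) is a convex function of the off-diagonal entries of $A$, and each optimal $QQ^T$ gives a subgradient. Convex functions are differentiable almost everywhere, so the optimal $QQ^T$ is almost surely unique.

For uniform $z$ the MLE maximizes the probability of success. Flipping one sign shows that it can succeed only if all $r_i>0$. This completes (c).

Finally, if $\mu_n\to\infty$, Lemma 15 shows that some $r_i$ is negative with high probability. Then $[z\ 0]$ is not an SOCP, by Lemma 7. Together with (a) and a subsequence argument, this proves the first assertion. ∎

**Theorem 4.** *Fix $\varepsilon>0$. If $\lambda^2\ge(1+\varepsilon)\log n$ and $\mu_n\to\infty$, then with high probability (2) has at least $2^{(e-e^{-1}-o(1))\mu_n}$ spurious local maxima.*

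*Proof.* Fix a small $\tau>0$. By Lemmas 15 and 16, the hypothesis of Lemma 12 holds with high probability, and the set $U$ there has size $(e^{1-\tau}-e^{\tau-1}+o(1))\mu_n$. Hamming balls of radius $o(|U|)$ have $2^{o(|U|)}$ elements. So local maxima realize $2^{(1-o(1))|U|}$ sign patterns. Each matrix $QQ^T$ accounts for at most two patterns, and only one matrix is optimal. Let $\tau\to0$. ∎

**Remark 5.** For $\lambda^2=c\log n$ with $1<c<2$, there are thus at least $\exp(n^{1-c/2-o(1)})$ spurious local maxima. By Theorem 2, all of them have the optimal error exponent. We do not claim that the constant $4$ in Theorem 1 is optimal, or that the lower bound on $\lambda$ in Theorem 4 is necessary.

### 2.2 Community detection in the binary Stochastic Block Model

Let $z\in\{\pm1\}^n$ satisfy $\mathbf 1^Tz=0$. Distinct nodes are joined independently, with probability $p$ if their labels agree and $q<p$ otherwise. Let $\mathsf G$ be the adjacency matrix. Following BBV, we use the cost $A^\natural=\mathsf G-\frac{p+q}2\mathbf 1\mathbf 1^T$ in (2). Set
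$$d=\tfrac n2(p+q),\qquad J=\tfrac n2(\sqrt p-\sqrt q)^2\le d .$$

At bounded average degree, BBV obtain nontrivial correlation. McRae (2025) obtains exact recovery a constant factor above the threshold $J=\log n$. The next theorem applies at all densities. Its exponent is minimax optimal when $p\to0$ and $J\to\infty$ (Zhang and Zhou, 2016).

**Theorem 6.** *There is a universal $C$ such that, if $J\ge C$, then with high probability every SOCP satisfies*
$$\max\{n-\|Q^Tz\|,\ \operatorname{err}(Q)\}\le n\,e^{-J+C\sqrt J\log J}.$$
*If the right side is less than one, then with high probability every SOCP satisfies $QQ^T=zz^T$.*

*Proof.* Scaling the cost or changing its diagonal preserves SOCPs. With $\mathsf G'$ as in Lemma 18, write
$$A=\frac{A^\natural+pI}{\sqrt d}=\frac\lambda nzz^T+\frac{\mathsf G'-\mathbb E\mathsf G}{\sqrt d}+\frac{\mathsf G-\mathsf G'}{\sqrt d},\qquad\lambda=\frac{n(p-q)}{2\sqrt d}\ge\sqrt J .$$
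Lemma 9 bounds the left side of the claim by a constant multiple of the integer $\#\{i:r_i\le27\gamma\}+|\mathsf G-\mathsf G'|_1$. Lemma 18 bounds this integer as required. If the bound is below one, the integer is zero. ∎

## 3 Proof of the main results

Conjugating by $\operatorname{diag}(z)$, we may assume $z=\mathbf 1$, so that $r=A\mathbf 1$. Write
$$Q=[x\ y],\qquad X=QQ^T,\qquad h_i=(AX)_{ii},\qquad m=\|Q^T\mathbf 1\|/n.$$
Call $Q$ *normalized* if $\mathbf 1^Ty=0$ and $\mathbf 1^Tx\ge0$. A rotation achieves this, and for $m>0$ the only remaining freedom is $y\mapsto-y$. For normalized $Q$, the vector $\delta=\mathbf 1-x$ satisfies
$$0\le\delta_i\le2,\qquad y_i^2\le2\delta_i,\qquad\|\delta\|_1=n(1-m).$$

### 3.1 Partial recovery

**Lemma 7 (BBV).** *A feasible $Q$ is an SOCP if and only if*
$$AQ=\operatorname{diag}(h)Q\qquad\text{and}\qquad H:=\operatorname{diag}(h)-A\circ X\succeq0 .$$
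*In that case $h_i\ge A_{ii}$, $\ Ax\circ y=Ay\circ x$, and $\sum_ih_i=\langle A,X\rangle\ge\langle A,X\circ X\rangle$.*

The last inequality is $\langle H,X\rangle\ge0$. Combined with an operator norm bound, it gives nontrivial correlation for $\lambda>6$ (Step 1 below). To reach $4$, we show that there are too few candidate points for any of them to make the noise in this inequality so unfavorable.

We count these points with the Kac–Rice formula. Such counts go back to Bray and Moore (1981) for vector spin glasses. Fan, Mei and Montanari (2021) used them for the TAP free energy of model (1).

**Lemma 8.** *There is a universal $\varepsilon>0$ such that, in model (1) with $\lambda\ge4$, with high probability no SOCP has $m<\varepsilon$.*

*Proof.* Fix a small $\varepsilon$ and let $n$ be large. Constants in $O(\cdot)$ are universal. Give $\Delta$ an independent $\mathcal N(0,2/n)$ diagonal. This preserves SOCPs and makes the law of $\Delta$ orthogonally invariant.

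Let $\mathcal E$ be the event that $\|\Delta\|\le2+\varepsilon$, $|\mathbf 1^T\Delta\mathbf 1|\le\varepsilon n$, $\max_i|A_{ii}|\le n^{-1/3}$, and Lemma 14(c) holds. It has high probability.

Write $Q_j=(\cos\theta_j,\sin\theta_j)$, rotated so that $\theta_n=0$. Define
$$m_k=\frac1n\sum_je^{\mathrm ik\theta_j},\qquad\kappa=|m_2|,\qquad\Sigma=\frac{Q^TQ}n,\qquad Y_{ij}=\frac{\cos(2\theta_i-2\theta_j)}n .$$
The eigenvalues of $\Sigma$ are $(1\pm\kappa)/2$. Also $Y\succeq0$, $\operatorname{Tr}Y=1$ and $\|Y\|_F^2=(1+|m_4|^2)/2$.

*Step 1: constraints on an SOCP.* Since $X\circ X=(\mathbf 1\mathbf 1^T+nY)/2$, Lemma 7 gives, on $\mathcal E$,
$$\frac2n\sum_ih_i\ge\lambda(1+\kappa^2)+\langle\Delta,Y\rangle-\varepsilon. \tag{3}$$
As $\frac1n\sum_ih_i\le\lambda m^2+2+\varepsilon$, we get $2\lambda m^2\ge\lambda(1+\kappa^2)-6-4\varepsilon$. This settles $\lambda\ge7$. For $4\le\lambda\le7$, it remains to exclude the open set
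$$\mathcal T=\{\theta:\ m<\varepsilon,\ \kappa^2<1/2+2\varepsilon\},$$
on which $\Sigma^{-1}$ is bounded.

For $\theta\in\mathcal T$, let $T=Q\Sigma^{-1/2}$, and let $\Pi=TT^T/n$ be the projector onto its columns. Put $d_i=h_i+2\varepsilon$, $D=\operatorname{diag}(d)$, and
$$u=\frac1n\sum_id_i,\qquad\Gamma=\frac{T^TDT}n,\qquad\eta=\|\Gamma\|_F .$$
At a critical point, $m<\varepsilon$ and $AT=\operatorname{diag}(h)T$ give
$$\|\Delta T-DT\|_F=O(\varepsilon\sqrt n). \tag{4}$$
So at an SOCP, on $\mathcal E$,
$$d_i\ge\varepsilon,\qquad\|d\|=O(\sqrt n),\qquad0\preceq\Gamma\preceq(2+O(\varepsilon))I. \tag{5}$$
Since $u=\langle\Gamma,\Sigma\rangle$, it follows that
$$0<u\le2.01,\qquad\sqrt2\,u/\sqrt{1+\kappa^2}\le\eta<4. \tag{6}$$

*Step 2: the determinant.* Consider an SOCP in $\mathcal T$, on $\mathcal E$. Let $H^-$ be $H$ without its last row and column. Since $H\succeq0$, a Schur complement gives $\det H^-\le\varepsilon^{-1}\det(H+2\varepsilon I)$.

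The eigenvalues of $K=D^{-1/2}(A\circ X)D^{-1/2}$ are less than one. Using $\log(1-s)\le-s-s^2/2-s^3/3$ for $s<1$,
$$\log\det(H+2\varepsilon I)\le\sum_i\log d_i-\operatorname{Tr}K-\tfrac12\operatorname{Tr}K^2-\tfrac13\operatorname{Tr}K^3 .$$
We have $\operatorname{Tr}K=o(n)$. The signal contributes to $K$ a matrix of rank at most two and bounded norm, which changes the other traces by $o(n)$. For the noise, write
$$\Delta\circ X=\operatorname{diag}(x)\Delta\operatorname{diag}(x)+\operatorname{diag}(y)\Delta\operatorname{diag}(y)$$
and apply Lemma 14(c). We obtain $\operatorname{Tr}K^3=o(n)$ and
$$\operatorname{Tr}K^2=\frac1n\sum_{i,j}\frac{X_{ij}^2}{d_id_j}+o(n)\ge\frac n{2u^2}-o(n).$$
The last step uses $X\circ X\succeq\mathbf 1\mathbf 1^T/2$ and Jensen's inequality. Thus
$$\det H^-\le e^{\varepsilon n-n/(4u^2)}\prod_id_i. \tag{7}$$

*Step 3: counting.* The gradient of $\frac12\langle A,X\rangle$ in $(\theta_1,\dots,\theta_{n-1})$ has entries $g_i=\langle(AQ)_i,Q_i^\perp\rangle$, where $Q_i^\perp=(-\sin\theta_i,\cos\theta_i)$. Its Jacobian is $-H^-$.

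The Kac–Rice formula applies to a smooth Gaussian field $g$ with nondegenerate marginals (Azaïs and Wschebor, 2009, Chapter 6). It states that the expected number of zeros $\theta\in\mathcal T$ at which an event $\mathcal G_\theta$ occurs is
$$\int_{\mathcal T}p_{g(\theta)}(0)\,\mathbb E\big[|\det\nabla g(\theta)|\,1_{\mathcal G_\theta}\ \big|\ g(\theta)=0\big]\,\mathrm d\theta,$$
where $p_{g(\theta)}$ is the density. We take $\mathcal G_\theta=\mathcal E\cap\{H\succeq0\}$ and also condition on $h$.

By orthogonal invariance, $\Pi^\perp\Delta T$ is standard Gaussian in a space of dimension $2n-4$. It is independent of $\Pi\Delta T$, whose density on a three-dimensional space is proportional to $e^{-\|\cdot\|_F^2/4}$. So $F=\Delta T$ has density
$$O(1)\,(2\pi)^{-n}\exp\big(-\tfrac12\|F\|_F^2+\tfrac14\|\Pi F\|_F^2\big)$$
on the hyperplane where $T^TF$ is symmetric.

The pairs $(h_i,g_i)$, $i\le n$, are orthonormal coordinates for $AQ$. In these coordinates the hyperplane is $\sum_{i\le n}g_i=0$. So $(g_1,\dots,g_{n-1},h)$ is nondegenerate, and changing to these variables multiplies the density by $O(\sqrt n)(\det\Sigma)^{-n/2}$.

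By (4), (5) and (7), the probability that $\mathcal E$ holds and $\mathcal T$ contains an SOCP is at most
$$e^{O(\varepsilon n)}\iint e^{n\eta^2/4-n/(4u^2)}\,P(\theta,d)\prod_i\frac{d_i\,e^{-d_i^2\|T_i\|^2/2}}{2\pi\sqrt{\det\Sigma}}\ \mathrm dd\,\mathrm d\theta. \tag{8}$$
The integral is over $\theta\in\mathcal T$ and $d$ satisfying (5). Here $P(\theta,d)$ is the probability of (3) given $AQ=\operatorname{diag}(h)Q$.

*Step 4: the probability of (3).* Let $Y_1=\Pi Y\Pi$, $Y_2=\Pi^\perp Y\Pi$ and $Y_3=\Pi^\perp Y\Pi^\perp$. By (4) and $\Gamma\succeq0$,
$$\langle\Delta,Y_1\rangle\ge-O(\varepsilon),\qquad\langle\Delta,Y_2\rangle=\tfrac1n\langle DT,\Pi^\perp YT\rangle+O(\varepsilon).$$
The variable $\langle\Delta,Y_3\rangle$ is independent of $AQ$ and has variance $2\|Y_3\|_F^2/n$. Since $\lambda\ge4$, Chernoff's bound gives, for $0\le\alpha\le1$,
$$\log P\le n\alpha\big(2u-4(1+\kappa^2)\big)-2\alpha\langle DT,\Pi^\perp YT\rangle+n\alpha^2\|Y_3\|_F^2+O(\varepsilon n). \tag{9}$$

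*Step 5: integration.* Divide the range of $(\Sigma,\Gamma)$ into cells of diameter $\varepsilon$. Their number does not depend on $n$. Fix a cell. In the scalar terms of the exponent, replace $u$ by its supremum over the cell, and replace $\eta,\kappa$ by their values at one point of the cell. This costs a factor at most $e^{O(\varepsilon n)}$. Take $\alpha=\alpha(u)\in[0.36,0.72]$ from Lemma 17(c).

Choose a matrix $\Gamma_0$ with $\|\Gamma_0\|_F=1$ and $\langle\Gamma_0,\Gamma\rangle\ge\eta-O(\varepsilon)$ on the cell. Multiply the integrand by
$$\exp\big(2\langle DT,T\Gamma_0\rangle-2n\eta+O(\varepsilon n)\big)\ge1 .$$
The terms of the exponent that are linear in $d$ now sum to $\langle DT,\Psi\rangle$, where
$$\Psi=2T\Gamma_0-2\alpha\Pi^\perp YT,\qquad\|\Psi\|_F^2/n=4+4\alpha^2\|Y_2\|_F^2 .$$

Bound $\langle DT,\Psi\rangle\le\sum_id_i\|T_i\|\|\Psi_i\|$, and integrate each $d_i$ over $(0,\infty)$. In the notation of Lemma 17, the $i$th factor becomes $\mathcal M(\|\Psi_i\|)\,p_\Sigma(\theta_i)$. By Lemma 17(a),
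$$\frac1n\sum_i\log\mathcal M(\|\Psi_i\|)\le3.6164+\tfrac52\alpha^2\|Y_2\|_F^2 .$$

Since $Y\succeq0$, we have $\|Y_2\|_F^2\le\|Y_1\|_F\|Y_3\|_F$. Also $\|Y\|_F^2=\|Y_1\|_F^2+2\|Y_2\|_F^2+\|Y_3\|_F^2$. Using $(5\|Y_1\|_F-\|Y_3\|_F)^2\ge0$, we deduce
$$\tfrac52\|Y_2\|_F^2+\|Y_3\|_F^2\le\tfrac{25}{24}\|Y\|_F^2=\tfrac{25}{48}(1+|m_4|^2).$$

Now fix $\Sigma$ in $p_\Sigma$ at one point of the cell, at a further cost $e^{O(\varepsilon n)}$. Integrate over all angles using Lemma 17(b), noting that $\frac{25}{48}\alpha^2\le0.27$. Fixing $\theta_n$ changes this integral by a bounded factor. The cell contributes at most $e^{n(S+O(\varepsilon))}$, where
$$S=\frac{\eta^2}4-2\eta-\frac1{4u^2}+3.6164+\alpha(2u-4)+\frac{25}{48}\alpha^2-4\alpha\kappa^2+0.81\kappa^4 .$$

The function $\eta^2/4-2\eta$ decreases on $[0,4]$. Along the curve $\eta=\sqrt2u/\sqrt{1+\kappa^2}$, its derivative with respect to $\kappa^2$ is $\eta(4-\eta)/(4+4\kappa^2)\le1$. So (6) gives
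$$\eta^2/4-2\eta\le u^2/2-2\sqrt2\,u+\kappa^2+O(\varepsilon).$$
The terms involving $\kappa$ then total at most $(1-1.44+0.405)\kappa^2+O(\varepsilon)\le O(\varepsilon)$. By Lemma 17(c), $S\le-0.003+O(\varepsilon)$. For small $\varepsilon$, (8) therefore tends to zero. ∎

The next lemma is deterministic. It bounds the error by the number of small margins, a principle that Fei and Chen (2019) used for the SDP. Here it is derived from local optimality alone.

**Lemma 9.** *Let $A=\frac\lambda n\mathbf 1\mathbf 1^T+\Delta+R$ have nonnegative diagonal. Suppose $\Delta$ and $R$ are symmetric, $\|\Delta\|\le\gamma$ and $\lambda\ge16\gamma>0$. Then every normalized SOCP satisfies*
$$\|\delta\|_1\le5\,\#\{i:r_i\le27\gamma\}+12|R|_1/\gamma .$$
*Moreover, for a suitable sign of $v$, $\ \operatorname{err}(Q)\le\|\mathbf 1-Qv\|_1\le4\|\delta\|_1$.*

*Proof.* Scale so that $\gamma=1$. Since $\|\delta\|_1\le n$, we may assume $|R|_1\le n$. Put $E=\Delta+R$. Then $|a^TEb|\le2n$ for $a,b\in[-1,1]^n$, and $|\langle E,X'\rangle|\le2n$ for $X'\succeq0$ with unit diagonal.

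We first obtain a rough bound, following BBV. Lemma 7 gives
$$m^2\ge\|X\|_F^2/n^2-4/\lambda\ge1/2-4/\lambda\ge1/4 .$$
It also gives $\lambda my=x\circ Ey-y\circ Ex$. Taking the inner product with $y$ yields $\|y\|^2\le8n/\lambda$. Hence $\|X\|_F\ge\|x\|^2\ge n(1-8/\lambda)$, and so $m^2\ge1-20/\lambda$. In particular $\lambda(1-m)\le20$.

Let $Z=\{i:(Ax)_i<2\}$. All $h_i$ are nonnegative. For $i\notin Z$ we have $h_ix_i\ge2$, so $h_i\ge2$, $x_i>0$ and $\delta_i\le y_i^2$. Therefore
$$2\|y_{Z^c}\|^2\le\sum_ih_iy_i^2=y^TEy\le\|y_{Z^c}\|^2+|Z|+|R|_1 .$$
This implies $\|\delta\|_1\le3|Z|+|R|_1$.

On the other hand,
$$(Ax)_i=r_i-\lambda(1-m)-(\Delta\delta)_i-(R\delta)_i .$$
So each $i\in Z$ has $r_i\le27$, or $(\Delta\delta)_i>4$, or $(R\delta)_i>1$. The second case covers at most $\|\delta\|^2/16\le\|\delta\|_1/8$ indices, and the third at most $2|R|_1$. Thus
$$\|\delta\|_1\le3\,\#\{i:r_i\le27\}+\tfrac38\|\delta\|_1+7|R|_1,$$
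which proves the first claim.

For the second, take $v=(v_1,v_2)$ with $v_1\ge0$. The orthogonal unit vector $v^\perp$ is a bottom singular vector, so
$$nm^2v_2^2=\tfrac1n(\mathbf 1^TQv^\perp)^2\le\|Qv^\perp\|^2\le\|y\|^2\le2n(1-m).$$
Hence $\|\mathbf 1-Qv\|_1=n(1-mv_1)\le n(1-m^2v_1^2)\le4n(1-m)$. Each wrong label contributes at least one to this norm. ∎

### 3.2 Exact recovery

We return to model (1) and assume $(1+\varepsilon)\log n\le\lambda^2\le3\log n$, with $\varepsilon\in(0,1)$ fixed. For Theorem 3 one may take $\varepsilon=1/2$.

The mechanism is as follows. When a node with small margin tilts away from the common axis, the other nodes respond. Its effective contribution to $\lambda$ times the cost becomes
$$u_i(x_i)=2t_i(x_i-1)+1-x_i^2 .$$
If $|t_i|<1$, this is largest at $x_i=t_i$, which leaves two choices for $y_i$. The quadratic term is the reaction term of the cavity method, used non-rigorously for the SDP by Javanmard, Montanari and Ricci-Tersenghi (2016). The lemmas below justify this picture for (2).

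Define
$$\bar\mu=1+\mu_n,\qquad\beta=\varepsilon/40,\qquad B=\{i:r_i\le\beta\lambda\},\qquad G=B^c,\qquad L=\bar\mu n^{5\beta}.$$
We have $\bar\mu\le2n^{(1-\varepsilon)/2}$ and $\mathbb E|B|=O(\mu_ne^{\beta\lambda^2})$. By Markov's inequality and Gaussian tail bounds, with high probability:

- $|B|\le\bar\mu n^{4\beta}$ and $\|r\|_\infty\le3\lambda$;
- $|r_j-\lambda|\le\sqrt\lambda$ for all but $o(n)$ indices;
- all entries of $A$ and $\Delta$ are at most $a_n=n^{-1/2}\log n$ in absolute value;
- Lemma 14(a) and (b) hold.

We work on this event. All estimates below are then deterministic, and uniform over the points considered.

Call a quantity *negligible* if it is $O(n^{-c})$ for some $c>0$. Multiplying by a power of $\lambda$ preserves this property. The quantities $a_nL$, $a_nL^2/\bar\mu$, $\|A_{BB}\|$ and $\|\Delta_{BB}\|$ are negligible. For normalized $Q$,
$$f(Q):=\langle A,QQ^T\rangle-\mathbf 1^TA\mathbf 1=-2r^T\delta+\delta^TA\delta+y^T\Delta y. \tag{10}$$

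**Lemma 10.** *Let $\Omega$ be diagonal, with bounded entries that equal $1+o(1)$ outside a set of $o(n)$ indices. Then $\|(\Delta\Omega\Delta)_{BB}-I\|=o(1)$. Consequently, for all $y\in\mathbb R^n$,*
$$y^T\Delta y\le\sum_{j\in G}(r_j-1)y_j^2+\frac{1+o(1)}\lambda\|y_B\|^2. \tag{11}$$

*Proof.* Lemma 14(a) gives $\|(\Delta^2)_{BB}-I\|\le a_n|B|=o(1)$. If $Z$ is the exceptional set, Lemma 14(b) applied to $Z\cup B$ gives $\|\Delta_{ZB}\|=o(1)$. The first claim follows.

For (11), use $y_G^T\Delta_{GG}y_G\le3\|y_G\|^2$ and
$$2y_G^T\Delta_{GB}y_B\le\sum_{j\in G}\Big[(r_j-4)y_j^2+\frac{(\Delta_{GB}y_B)_j^2}{r_j-4}\Big].$$
Then apply the first claim with $\Omega_{jj}=\lambda/(r_j-4)$ on $G$ and $\Omega_{jj}=0$ on $B$. The block $\Delta_{BB}$ is negligible. ∎

We next move nodes of $B$ in two opposite directions and average the results. Averaging cancels the first-order terms, so they never need to be estimated.

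**Lemma 11.** *Let $Q$ be normalized with $\|\delta\|_1\le L/2$. Let $b\in\mathbb R^n$ be supported on $B$, and suppose that $(x_i^\pm,\,y_i\pm b_i)$ are unit vectors for $i\in B$. These rows extend to normalized points $Q^\pm$ with $\|\delta^\pm\|_1\le L$ and*
$$\lambda\Big[\frac{f(Q^+)+f(Q^-)}2-f(Q)\Big]=\sum_{i\in B}t_i(x_i^++x_i^--2x_i)+\|b\|^2+o(\Theta), \tag{12}$$
*where*
$$\Theta=\|b\|^2+\|x_B^++x_B^--2x_B\|_1+\|x_B^+-x_B\|^2+\|x_B^--x_B\|^2.$$

*Proof.* The set $G'=\{j\in G:\delta_j\le1/2\}$ omits at most $|B|+L$ indices. Define $w_j=(\Delta b)_j/\lambda-c$ on $G'$ and $w_j=0$ elsewhere, with $c$ chosen so that $\mathbf 1^T(b+w)=0$.

Since $\Delta\mathbf 1=r-\lambda\mathbf 1$ and $a_nL=o(1)$, we have $c=O(\|b\|_1/n)$. Also $\|b\|_1\le\sqrt{|B|}\,\|b\|\le|B|$. It follows that $\|w\|_\infty$ is negligible, and that $|c|\sqrt n$ and $\sqrt L\|w\|_\infty$ are negligible multiples of $\|b\|$.

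Set $y^\pm=y\pm(b+w)$. Set $x_j^\pm=\sqrt{1-(y_j^\pm)^2}$ on $G'$, and leave the rows in $G\setminus G'$ unchanged. On $G'$ we have $|y_j|\le\sqrt3/2$, and so
$$|x_j^\pm-x_j|=O\big(|w_j|(|y_j|+|w_j|)\big).$$
As $\|y\|^2\le L$, the vector $(x^\pm-x)_G$ has $\ell_1$ norm $O(\sqrt{|B|L})=o(L)$. Its Euclidean norm is a negligible multiple of $\|b\|$. In particular $\|\delta^\pm\|_1\le L$.

We now average each term of (10). On $G'$, Taylor's theorem gives
$$x_j^++x_j^--2x_j=-w_j^2(1-\xi_j^2)^{-3/2},\qquad|\xi_j-y_j|\le|w_j| .$$
Here $\xi_j=o(1)$ for all but $o(n)$ indices. Lemma 10 therefore yields
$$\sum_{j\in G'}r_j(x_j^++x_j^--2x_j)=-\frac{1+o(1)}\lambda\|b\|^2,\qquad(b+w)^T\Delta(b+w)=\frac{2+o(1)}\lambda\|b\|^2 .$$
Together with the contribution of $B$ to $-2r^T\delta$, these give the main terms of (12).

The average change in $\delta^TA\delta$ is
$$-(A\delta)^T(x^++x^--2x)+\tfrac12\sum_\pm(x^\pm-x)^TA(x^\pm-x).$$
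This is a negligible multiple of $\Theta$. Indeed, $\|A\delta\|_\infty$ and $\|A_{BB}\|$ are negligible, $\|A\|=O(\lambda)$, and $(x^\pm-x)_G$ was bounded above. ∎

We will use one case repeatedly. Suppose $y_i=0$ and $|t_i|<1$ for all $i$ in a set $S$. Take $x_i^\pm=t_i$ and $|b_i|=\sqrt{1-t_i^2}$ on $S$, and leave the other rows of $B$ unchanged. The right side of (12) is then
$$\sum_{i\in S}\big(u_i(t_i)-u_i(x_i)\big)+o(|S|)=\sum_{i\in S}(x_i-t_i)^2+o(|S|). \tag{13}$$

From now on, fix $\tau\in(0,1/8)$ and let $U=\{i:|t_i|\le1-\tau\}$. Implied constants may depend on $\tau$.

**Lemma 12.** *Suppose $\#\{i:t_i<2\}\le\bar\mu/\tau$. Then every $s\in\{\pm1\}^U$ is within Hamming distance $o(\bar\mu)$ of $\operatorname{sign}(y_U)$, for some normalized local maximum with $y_i\ne0$ on $U$.*

*Proof.* Let $\mathcal C_s$ be the compact set of normalized points with $\|\delta\|_1\le L$ and $s_iy_i\ge0$ on $U$. Put $V(s)=\max_{\mathcal C_s}f$. We claim that, uniformly in $s$,
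$$\lambda V(s)=\sum_{i\in B}\max_{[-1,1]}u_i+o(\bar\mu). \tag{14}$$

For the upper bound, (10), (11) and $y_j^2\le2\delta_j$ give
$$\lambda f\le\sum_{i\in B}\big[u_i(x_i)+o(1)(1-x_i^2)\big]+o(\bar\mu).$$
If $|t_i|\ge2$, the bracket is maximized at $x_i=\pm1$, where the extra term vanishes. There are only $O(\bar\mu)$ other indices.

For the lower bound, apply (13) to the point $[\operatorname{sign}(r)\ 0]$ with $S=\{i:|t_i|<1\}$, giving $b$ the signs $s$ on $U$. The points $Q^\pm$ are mirror images, so they have equal cost, and $Q^+\in\mathcal C_s$. This proves (14).

Let $Q$ attain $V(s)$. Since $[\mathbf 1\ 0]\in\mathcal C_s$, (10) gives
$$0\le f(Q)\le(7-2\beta\lambda)\|\delta\|_1+O(\lambda|B|).$$
So $\|\delta\|_1=O(|B|)\le L/2$. If $y_i\neq0$ for all $i\in U$, then every feasible point near $Q$ can be rotated into $\mathcal C_s$. In that case $Q$ is a local maximum of (2).

Otherwise $y_i=0$ for some $i\in U$. Apply (13) with $S=\{i\}$ and $\operatorname{sign}b_i=s_i$. The average of $f(Q^+)$ and $f(Q^-)$ exceeds $V(s)$ by at least $\tau^2/(2\lambda)$, while $f(Q^+)\le V(s)$. Thus flipping $s_i$ increases $V$ by at least $\tau^2/\lambda$. By (14), this can be repeated only $o(\bar\mu)$ times. ∎

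**Lemma 13.** *Suppose in addition that $\bar\mu=O(1)$, and that no $t_i$ is within $\tau$ of $-1$, $0$ or $1$. Then $Q\mapsto\operatorname{sign}(y_U)$ is a bijection from the normalized SOCPs to $\{\pm1\}^U$. Every SOCP is a local maximum and rounds to $\pm\operatorname{sign}(r)$. If $U$ is empty, the only normalized SOCP is $[\operatorname{sign}(r)\ 0]$.*

*Proof.* The distance in Lemma 12 is now less than one, so local maxima realize every pattern. Let $Q$ be any normalized SOCP.

*Signs.* Lemma 9 gives $\|\delta\|_1\le5|B|$. Hence $h_ix_i=(Ax)_i$ and $h_i(Qv)_i=(AQv)_i$ both differ from $r_i$ by a negligible amount. We have $h_i\ge A_{ii}>0$ and $|r_i|\ge\tau/\lambda$. So $x$ and $Qv$ have the signs of $r$, and $h_i\ge|r_i|-o(1/\lambda)$.

*Location.* We have $h\circ y=\Delta y$, so $\sum_ih_iy_i^2=y^T\Delta y$. On $B\setminus U$ we have $|t_i|\ge1+\tau$. Therefore (11) gives
$$\tfrac\tau2\|y_{U^c}\|^2\le2\|y_U\|^2 .$$
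Thus $y=0$ if $U$ is empty, and $\|y\|=O(1)$ in general. It follows that $h_j=\|(AQ)_j\|=|r_j|+O(1)$ for all $j$.

The equation $h\circ y=\Delta y$ restricted to $G$ gives first $\|y_G\|=O(1/\lambda)$, and then
$$\|y_G-\operatorname{diag}(h_G)^{-1}\Delta_{GB}y_B\|=O(\lambda^{-2}).$$
Substitute this into the same equation restricted to $B$. Lemma 10, with $\Omega_{jj}=\lambda/h_j$ on $G$ and $0$ on $B$, gives
$$\|(\lambda h_B-\mathbf 1)\circ y_B\|=o(1). \tag{15}$$
In particular $\|y_{U^c}\|=o(1)$.

Next let $i\in U$ have $|x_i|\ge1/2$. Apply Lemma 11 with $b=\omega e_i$, keeping the signs of $x_B$. As $\omega$ varies near zero, $Q^\pm$ are the points at times $\pm\omega$ of a smooth feasible curve through $Q$. The second derivative of $f$ along this curve is nonpositive. Dividing (12) by $\omega^2$ and letting $\omega\to0$ gives
$$-|t_i|/|x_i|^3+1+o(1)\le0 .$$
So $|x_i|$ is bounded away from one for every $i\in U$. By (15), $\lambda h_i=1+o(1)$ on $U$, and hence $x_i=t_i+o(1)$.

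With $s=\operatorname{sign}(y_U)$, we conclude that $\|y-y^s\|=o(1)$. Here $y_i^s=s_i\sqrt{1-t_i^2}$ on $U$, and $y^s$ vanishes elsewhere.

*Uniqueness.* Suppose two normalized SOCPs have the same pattern $s$. Join their second columns by a segment, and along it set $x_i=\operatorname{sign}(r_i)\sqrt{1-y_i^2}$. This path is normalized, and $\|y-y^s\|=o(1)$ on it.

As a function of $y$, the term $\delta^TA\delta$ has Hessian
$$2\operatorname{diag}(A\delta\circ\delta'')+2\operatorname{diag}(\delta')A\operatorname{diag}(\delta'),$$
where primes denote entrywise derivatives. Its norm is $O(a_n)$, because $\|\delta\|_1$, $\|\delta'\|$ and $\|\delta''\|_\infty$ are bounded. So, up to a negligible error, the Hessian of the right side of (10) is $-2$ times
$$\operatorname{diag}\big(|r_i|(1-y_i^2)^{-3/2}\big)-\Delta .$$
On $U$ the diagonal entries are $(t_i^{-2}+o(1))/\lambda$. They are therefore at least $(1+\tau)/\lambda$ on all of $B$, and they are at least $r_j$ on $G$. By (11), the matrix is positive definite.

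Thus $f$ is strictly concave along the path unless the endpoints coincide. Both endpoints are critical, so they do coincide. ∎

## Appendix A Some technical steps

**Lemma 14.** *Let $\Delta$ be as in (1), with or without an added independent $\mathcal N(0,2/n)$ diagonal. With high probability:*

*(a) $\|\Delta\|\le2+o(1)$ and $\max_{i,j}|(\Delta^2-I)_{ij}|\le n^{-1/2}\log n$.*

*(b) $\|\Delta_{SS}\|\le C\sqrt{(|S|/n)\log(en/|S|)}$ for every nonempty $S$, with $C$ universal.*

*(c) For all diagonal $D_1,D_2,D_3$ of norm at most one,*
$$\Big|\operatorname{Tr}(D_1\Delta D_2\Delta)-\frac{\operatorname{Tr}D_1\operatorname{Tr}D_2}n\Big|\le n^{3/4},\qquad|\operatorname{Tr}(D_1\Delta D_2\Delta D_3\Delta)|\le n^{3/4}.$$

*Proof.* The standard Gaussian bound is
$$\mathbb P\big(\sqrt n\|\Delta_{SS}\|>2\sqrt{|S|}+t\big)\le2e^{-t^2/4}.$$
It gives the norm bound in (a). With $t^2=8|S|\log(en/|S|)$ and a union bound, it also gives (b). The entrywise bound in (a) follows from Bernstein's inequality.

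For (c), multilinearity reduces the claim to the $8^n$ choices with diagonal entries $\pm1$. Replace $\Delta$ by its Frobenius projection onto $\{\|\cdot\|\le3\}$. The projection is odd and $1$-Lipschitz, and it changes $\Delta$ with exponentially small probability.

Both traces then become $O(1)$-Lipschitz functions of the underlying standard Gaussians. Their means are $\operatorname{Tr}D_1\operatorname{Tr}D_2/n+O(1)$ and $0$. By Gaussian concentration each bound fails with probability at most $2e^{-cn^{3/2}}$, and a union bound concludes. ∎

**Lemma 15.** *Consider a symmetric matrix with independent entries on and above the diagonal. If $\xi_i$ is a function of its $i$th row, then $\operatorname{Var}(\sum_i\xi_i)\le2\sum_i\mathbb E\xi_i^2$.*

*Proof.* Expand each $\xi_i$ in its orthogonal Hoeffding decomposition, indexed by sets of independent entries. A nonempty set of entries lies within at most two rows. Apply $(a+b)^2\le2a^2+2b^2$ to each component. ∎

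**Lemma 16.** *In model (1), suppose $\log n\le\lambda^2\le3\log n$. For fixed $t$, we have $n\,\mathbb P(t_i\le t)=(1+o(1))\mu_ne^t$. If $\mu_n\to\mu<\infty$, then the counts of the $t_i$ in disjoint intervals bounded above converge jointly to those of a Poisson process with intensity $\mu e^t\,\mathrm dt$.*

*Proof.* The first claim follows from $\Phi(-s)\sim e^{-s^2/2}/(s\sqrt{2\pi})$. Comparing covariances, we may write
$$r_i=\lambda+\sqrt{1-2/n}\,\xi_i+\xi_0/\sqrt n$$
with independent standard Gaussians $\xi_0,\dots,\xi_n$. Given $\xi_0$ with $|\xi_0|\le\log n$, the $t_i$ are independent and obey the same asymptotics. The Poisson limit for multinomial counts finishes the proof. ∎

**Lemma 17.**

*(a) Let $\mathcal M(\omega)=\int_0^\infty\rho\,e^{-\rho^2/2+\omega\rho}\,\mathrm d\rho$. If $\frac1n\sum_i\omega_i^2=4+s$ with $s\ge0$, then*
$$\frac1n\sum_i\log\mathcal M(\omega_i)\le3.6164+\frac{5s}8.$$

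*(b) Let $\Sigma\succ0$ have eigenvalues $(1\pm\kappa)/2$, and let $q_\theta=(\cos\theta,\sin\theta)^T$. Then*
$$p_\Sigma(\theta)=\big(2\pi\sqrt{\det\Sigma}\ q_\theta^T\Sigma^{-1}q_\theta\big)^{-1}$$
*is a probability density on the circle. For $n$ independent angles with this density, $\mathbb E\,e^{0.27n|m_4|^2}\le6e^{0.81n\kappa^4}$.*

*(c) Let $\alpha=\alpha(u)$ be the point of $[0.36,0.72]$ nearest to $1.92(2-u)$. For $0<u\le2.01$,*
$$\varphi(u):=\frac{u^2}2-2\sqrt2\,u-\frac1{4u^2}+3.6164+\alpha(2u-4)+\frac{25}{48}\alpha^2\le-0.003 .$$

*Proof.* (a) For a standard Gaussian $\xi$,
$$\log\mathcal M(\omega)=\tfrac12\log2\pi+\omega^2/2+\psi(\omega),\qquad\psi(\omega)=\log\mathbb E(\xi+\omega)_+ .$$
The function $\psi$ is concave, since convolution preserves log-concavity. We have $\mathbb E(\xi+2)_+=2.00849\ldots$, so $\log\mathcal M(2)<3.6164$ and $0<\psi'(2)\le1/2$. Now average the inequality
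$$\psi(\omega)\le\psi(2)+\psi'(2)(\omega-2)\le\psi(2)+\psi'(2)\frac{\omega^2-4}4 .$$

(b) After a rotation, $p_\Sigma(\theta)=\sqrt{1-\kappa^2}/\big(2\pi(1-\kappa\cos2\theta)\big)$. This is the Poisson kernel in $2\theta$ with parameter $\kappa/(1+\sqrt{1-\kappa^2})$. Hence $\zeta=\mathbb Ee^{4\mathrm i\theta}$ satisfies $|\zeta|\le\kappa^2$, and
$$0.27|m_4|^2\le0.405|m_4-\zeta|^2+0.81\kappa^4 .$$
Let $\xi$ be standard Gaussian in $\mathbb R^2\cong\mathbb C$. Hoeffding's lemma gives
$$\mathbb Ee^{0.405n|m_4-\zeta|^2}=\mathbb Ee^{\sqrt{0.81n}\,\langle\xi,\,m_4-\zeta\rangle}\le\mathbb Ee^{0.405|\xi|^2}=\frac1{0.19}<6 .$$

(c) For $u\le1.625$ we have $\alpha=0.72$. By the AM–GM inequality,
$$\varphi'(u)=u+\frac1{2u^3}-2\sqrt2+1.44\ge4\cdot54^{-1/4}-1.389>0 .$$
For $1.8125\le u\le2.01$ we have $\alpha=0.36$, and $\varphi'(u)\le2.01+0.085+0.72-2\sqrt2<0$.

So the maximum is attained in $[1.625,1.8125]$. There the terms containing $\alpha$ sum to $-1.92(2-u)^2$. By AM–GM again, $0.095u+1/(4u^2)\ge3(0.0475^2/4)^{1/3}>0.2477$. Therefore
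$$\varphi(u)\le-1.42u^2+4.9466u-4.3113\le\frac{4.9466^2}{5.68}-4.3113<-0.003 .\qquad∎$$

**Lemma 18.** *In the SBM, let $J$ exceed a large universal constant. Obtain $\mathsf G'$ from $\mathsf G$ by deleting all edges at nodes of degree above $20d$. Let $r_i=z_i\big((A^\natural+pI)z\big)_i/\sqrt d$. There are universal $\gamma\ge1$ and $C$ such that, with high probability,*
$$|\mathsf G-\mathsf G'|_1\le2ne^{-J},\qquad\|\mathsf G'-\mathbb E\mathsf G\|\le\gamma\sqrt d,\qquad\#\{i:r_i\le27\gamma\}\le ne^{-J+C\sqrt J\log J}.$$

*Proof.* Let $\xi_i=\deg(i)\,1\{\deg(i)>20d\}$. Since $\mathbb Ee^{\deg(i)}\le e^{2d}$,
$$\mathbb E\xi_i\le\mathbb E\xi_i^2\le400d^2e^{-18d}\le e^{-10J}.$$
Hence $\sum_i\xi_i\le ne^{-J}$ with high probability. As in Theorem 2, use Markov's inequality when $J\to\infty$ and Lemma 15 when $J$ is bounded. This gives the first bound. It also shows that at most $n/(20d)\le10/p$ nodes have degree above $20d$.

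The second bound follows from Le, Levina and Vershynin (2017, Theorem 2.1). In our setting, that theorem holds with probability at least $1-1/n$ and states the following. If one reduces the edge weights at any set of at most $10/p$ nodes, the result is within $C(\sqrt{np}+\sqrt{d'})$ of $\mathbb E\mathsf G$ in operator norm, where $d'$ is the new maximum degree.

For the third bound, $\sqrt d\,r_i$ equals $p$ plus the difference of independent $\mathrm{Bin}(n/2-1,p)$ and $\mathrm{Bin}(n/2,q)$ variables. For $t\ge0$, Chernoff's bound gives
$$\log\mathbb P(r_i\le27\gamma)\le27\gamma t\sqrt d+1+\tfrac n2\big(p(e^{-t}-1)+q(e^t-1)\big).$$
Take $t=\min\{\frac12\log(p/q),\log d\}$. If the first value is the minimum, the last term equals $-J$. Otherwise it is at most $np/d-d\le2-J$.

If $p\le4q$, then $t\le(\sqrt p-\sqrt q)/\sqrt q$, so $t\sqrt d\le\sqrt{5J}$. If $p>4q$, then $d\le8J$, so $t\sqrt d\le\sqrt{8J}\log(8J)$. Thus the expected count is at most $ne^{-J+O(\sqrt J\log J)}$. Allowing an extra factor $e^{\sqrt J}$, we conclude by Markov's inequality or Lemma 15, as above. ∎
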